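# How many clustering features does a coreset need? Tight exponents for k-means and every Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering-feature coreset (CF-coreset) partitions a point set into cells and stores the size, centroid and variance of each cell. Serving every cell by a single center must give a $(1+\varepsilon)$-approximation to the cost of any $k$ centers. Feldman, Schmidt and Sohler obtained CF-coresets of size $k^{\mathrm{poly}(1/\varepsilon)}$, independent of the dimension, for $k$-means and a restricted class of Bregman divergences.

We determine the exponent for every Bregman divergence. We define a function $\kappa$ by an inequality on three points, and prove that the optimal dimension-independent size lies between $k^{\kappa(16\varepsilon)/22}$ and $k^{\kappa(\varepsilon/3)}$. The exponent is always $\Omega(\varepsilon^{-2})$. For $\mu$-similar divergences on arbitrary open convex domains, its worst case is $\Theta(\mu^{-1}\log(2/\mu)\,\varepsilon^{-2})$. A separable divergence has constant-size CF-coresets if and only if it is symmetric up to a constant factor.

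For $k$-means we give a new construction, based on the minimax theorem, of size $k^{(1/4+o(1))/\varepsilon^2}$. For large $k$, the constant $1/4$ cannot be replaced by anything below $4/27$.

## 1 Introduction

**Clustering features.** The sum of squared distances from a group of points to one center is determined by the size, centroid and variance of the group. The same holds for all Bregman divergences [2]. This triple is called a *clustering feature*. Cutting the data into groups and keeping one feature per group is the principle behind BIRCH [22]. Such a summary accounts for every input point. It also never underestimates a cost, since the value it reports is the cost of an actual assignment.

**Constant size.** Feldman, Schmidt and Sohler [12, Section 11] proved that a number of features depending only on $k$ and $\varepsilon$ suffices for all sets of $k$ centers at once. Their theorem covers $\mu$-similar Bregman divergences whose domain contains a large neighborhood of the input. It gives size $k^{O(\mu^{-2}\varepsilon^{-2}\log(1/\mu\varepsilon))}$, while their overview announces $k^{O(1/\varepsilon)}$. They ask whether the two assumptions on the divergence can be weakened.

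**The question.** We ask what the exponent really is, and which property of the divergence determines it. The answer is governed by one quantity: how cheap it can be to merge two points that some center tells apart by a factor of $1-\varepsilon$. This quantity is easy to compute in examples, and it gives both an upper and a lower bound.

## 2 Related work

**Coresets from partitions.** The construction in [12] repeatedly splits cells by optimal $k$-clusterings. Barger and Feldman [4] obtained size $k^{O(1/\varepsilon^2)}$ for $k$-means by stopping when the total variance no longer drops. Our general upper bound uses this recursion and this stopping rule; its new ingredient is Lemma 5.2. Related partitions are used for deterministic clustering in [8]. We know of no earlier superpolynomial lower bound for CF-coresets.

**Weighted samples.** For $k$-means, coresets made of reweighted input points have size polynomial in $k/\varepsilon$. See [7, 15, 16] for upper and lower bounds. Our results separate the two kinds of summary exponentially.

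**Bregman divergences.** Under $\mu$-similarity, Ackermann and Blömer [1] gave weak coresets. Lucic, Bachem and Krause [20] gave strong coresets without the domain condition of [12], of size polynomial in the dimension. Chhaya et al. [6] study additive error. We are not aware of earlier dimension-independent strong coresets for divergences that are not $\mu$-similar, such as the $\beta$-divergences below.

Symmetry up to a constant factor was studied by Kindermann [18]. It also appears as a form of the engulfing property in the theory of the Monge–Ampère equation [13], where growth estimates like (8.1) are standard. Drori [10] showed that a standard gradient inequality for smooth convex functions fails on open subsets. This failure is the source of our factor $\log(2/\mu)$.

**Regularity and communication.** The recursion is an energy increment argument, as in the weak regularity lemma [14], for which exponential size is necessary [9]. The loss of covariance under averaging over cells is studied in [5, 17], and the Boolean cube is a hard instance there too. Our lower bounds end with the usual entropy argument for the index problem [19].

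Section 7 borrows two ideas. Conditioning on a few random variables is familiar from correlation rounding [3]. Applying the minimax theorem and then sparsifying the mixed strategy is used for sample compression in [21].

## 3 Background and Notation

**Divergences.** Let $\phi$ be a strictly convex, differentiable function on a nonempty open convex set $\Omega\subseteq\mathbb R^r$, $r\ge1$. Its *Bregman divergence* is
$$D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
It is continuous, convex in $x$, and positive for $x\neq y$. We extend it to $\Omega^d$ by summing over the $d$ components. The case $r=1$ gives the *separable* divergences, and $\phi(x)=x^2$ gives $k$-means.

We call $D$ *$\mu$-similar* if $\mu\|B(x-y)\|^2\le D(x,y)\le\|B(x-y)\|^2$ on $\Omega$ for an invertible matrix $B$. We call it *$K$-symmetric* if $D(x,y)\le K\,D(y,x)$ on $\Omega$.

**Features.** A finite multiset $S$ has centroid $y_S$ and variance $V(S)=\sum_{p\in S}D(p,y_S)$. Expanding the definition of $D$ gives, for every $c$,
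$$\sum_{p\in S}D(p,c)=V(S)+|S|\,D(y_S,c). \tag{3.1}$$
For a partition $F$ of a finite multiset $P$, put $V(F)=\sum_{S\in F}V(S)$. For a set $C$ of centers, put
$$\operatorname{cost}(C)=\sum_{p\in P}\min_{c\in C}D(p,c),\qquad \operatorname{cost}_F(C)=\sum_{S\in F}\min_{c\in C}\sum_{p\in S}D(p,c).$$
By (3.1), the features of the cells determine $\operatorname{cost}_F(C)$. This value is at least $\operatorname{cost}(C)$, and refining $F$ cannot increase it.

Let $\mathrm{opt}$ be the least $V(F)$ over partitions with at most $k$ cells. Then $\mathrm{opt}\le\operatorname{cost}(C)$ whenever $|C|\le k$.

**Definition 1.** *A partition $F$ of $P\subset\Omega^d$ is a $(k,\varepsilon)$-CF-coreset if $\operatorname{cost}_F(C)\le(1+\varepsilon)\operatorname{cost}(C)$ for every nonempty $C\subset\Omega^d$ with $|C|\le k$. Its size is its number of cells. We write $N_\phi(k,\varepsilon)$ for the supremum, over all $d$ and $P$, of the smallest possible size.*

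As in the constructions of [12, 22], the features must come from a partition of the input. The weighted centroids, together with the constant $V(F)$, then form a coreset with an additive constant in the sense of [12].

**Merging two points.** For $a,b\in\Omega$ with midpoint $m$, let
$$J(a,b)=\tfrac12\phi(a)+\tfrac12\phi(b)-\phi(m)=\tfrac12D(a,m)+\tfrac12D(b,m).$$
By (3.1), for every $z\in\Omega$,
$$J(a,b)\le\tfrac12\big(D(a,z)+D(b,z)\big),\quad\text{and hence}\quad J(a,b)\le\tfrac12\min\{D(a,b),D(b,a)\}. \tag{3.2}$$

**Definition 2.** *For $0<\varepsilon\le1$, a triple $a,b,c\in\Omega$ is $\varepsilon$-separated if $a\ne b$ and $D(a,c)\le(1-\varepsilon)D(b,c)$. We define*
$$\kappa(\varepsilon)=\sup\left\{\frac{D(b,c)}{J(a,b)}:\ (a,b,c)\text{ is }\varepsilon\text{-separated}\right\}.$$

The function $\kappa$ is non-increasing and may be infinite. Taking $c=a$ and using (3.2) shows $\kappa\ge2$.

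## 4 Our results

The main theorem applies to every divergence, and its constants are absolute.

**Theorem 4.1.** *For every $\phi$, every $k\ge2$ and $0<\varepsilon\le1/16$,*
$$k^{\kappa(16\varepsilon)/22}\ \le\ N_\phi(k,\varepsilon)\ \le\ k^{\kappa(\varepsilon/3)}.$$

Lemma 5.3 shows that $\kappa(\varepsilon)\ge4(1-\varepsilon)/\varepsilon^2$. So no Bregman divergence has dimension-independent CF-coresets of size $k^{O(1/\varepsilon)}$.

**Specific divergences.** The $\beta$-divergence is given by $\phi''(x)=x^{\beta-2}$ on $(0,\infty)$. The case $\beta=1$ is the generalized Kullback–Leibler divergence, and $\beta=0$ is the Itakura–Saito divergence.

**Corollary 4.1.** *For $k\ge2$ and $0<\varepsilon\le10^{-3}$, the exponent $\log_kN_\phi(k,\varepsilon)$ is as follows.*

| Divergence | Exponent |
|---|---|
| squared Euclidean distance | $\Theta(\varepsilon^{-2})$ |
| worst $\mu$-similar divergence with $\Omega=\mathbb R^r$ | $\Theta(\mu^{-1}\varepsilon^{-2})$ |
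| worst $\mu$-similar divergence, any $\Omega$ | $\Theta(\mu^{-1}\log(2/\mu)\,\varepsilon^{-2})$ |
| $\beta$-divergence, fixed $\beta>1$ | $\Theta(\varepsilon^{-\max\{2,\beta\}})$ |
| $\beta$-divergence, $\beta\le1$ | $\infty$ |
| Kullback–Leibler on $(1,\Delta)$, $\Delta\ge2$ | $\Theta(\varepsilon^{-2}\log\Delta)$ |

Thus the domain condition of [12] can be dropped. Compared with the whole space, an arbitrary domain costs a factor $\Theta(\log(2/\mu))$ in the exponent. In the last row the size is polynomial in $\Delta$ for fixed $k$ and $\varepsilon$, whereas $\mu$-similarity alone gives a bound exponential in $\Delta$.

**When constant size is possible.** The next theorem says how far $\mu$-similarity can be relaxed.

**Theorem 4.2.** *Suppose that $r=1$ or $\Omega=\mathbb R^r$. Let $k\ge2$ and $0<\varepsilon\le1/16$. Then $N_\phi(k,\varepsilon)$ is finite if and only if $D$ is $K$-symmetric for some $K$. In that case $\kappa(\delta)\le4(4K^2/\delta)^{1+K}$ for all $\delta\in(0,1]$.*

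An example in Section 8 shows that the assumption on $\Omega$ cannot be omitted.

**The constant for k-means.** Since the bound is exponential, the constant in the exponent matters. For large $k$ and small $\varepsilon$ we locate it within a factor of about $27/16$.

**Theorem 4.3.** *For squared Euclidean distances, $k\ge8$ and $0<\varepsilon\le1/30$,*
$$(k/8)^{\frac{4}{27\varepsilon^2}-\frac13}\ \le\ N_\phi(k,\varepsilon)\ \le\ k^{\frac1{4\varepsilon^2}+O(1/\varepsilon)}.$$

We do not know the exact constant. Our upper bounds concern size only. The first construction calls an exact $k$-clustering routine, as in [12], and the second is an existence proof.

## 5 A Weak Triangle Inequality for Every Divergence

We want to bound how much $D(\cdot,c)$ changes between two points. We will cut the segment between them into short pieces and apply Definition 2 to each piece. The first lemma shows that cutting loses nothing.

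**Lemma 5.1.** *If $y$ lies on the segment $[x,z]$, then $J(x,y)+J(y,z)\le J(x,z)$.*

*Proof.* The claim is equivalent to
$$\phi(y)+\phi\Big(\frac{x+z}2\Big)\le\phi\Big(\frac{x+y}2\Big)+\phi\Big(\frac{y+z}2\Big).$$
The two arguments on the left lie between the two on the right and have the same sum. So the inequality follows from convexity. □

**Lemma 5.2.** *Let $0<\delta<1$ and $\kappa(\delta)<\infty$. For all $a,b,c\in\Omega^d$,*
$$D(b,c)\le\frac{D(a,c)}{1-\delta}+\frac{\delta\kappa(\delta)}2\,D(a,b).$$

*Proof.* All terms are sums over components, so assume $d=1$. Put $z_0=b$. As long as $(1-\delta)D(z_i,c)>D(a,c)$, use continuity to choose $z_{i+1}\in[z_i,a]$ with $D(z_{i+1},c)=(1-\delta)D(z_i,c)$.

The triple $(z_{i+1},z_i,c)$ is $\delta$-separated, so
$$D(z_i,c)-D(z_{i+1},c)=\delta D(z_i,c)\le\delta\kappa(\delta)J(z_{i+1},z_i).$$
Summing and using Lemma 5.1 gives $D(b,c)\le D(z_i,c)+\delta\kappa(\delta)J(a,b)$ for every $i$. If the process stops at $z_i$, then $D(z_i,c)\le D(a,c)/(1-\delta)$. Otherwise $D(z_i,c)\to0$. In both cases (3.2) finishes the proof. □

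**Lemma 5.3.** *For every $\phi$ and $0<\delta<1$, we have $\kappa(\delta)\ge4(1-\delta)/\delta^2$.*

*Proof.* Fix $b\ne c$ and let $f(t)=D(c+t(b-c),c)$ on $[0,1]$. For $i\ge0$, choose $t_i$ with $f(t_i)=(1-\delta)^if(1)$. Put $z_i=c+t_i(b-c)$ and $s_i=f'(t_i)$.

By convexity, $s_i\ge f(t_i)/t_i\ge(1-\delta)^if(1)$. Therefore $\inf_i s_i/s_{i+1}\le1/(1-\delta)$. Convexity also gives $(t_i-t_{i+1})s_{i+1}\le\delta f(t_i)$. Averaging the two bounds in (3.2), we get
$$J(z_{i+1},z_i)\le\tfrac14(t_i-t_{i+1})(s_i-s_{i+1})\le\frac{\delta f(t_i)}4\Big(\frac{s_i}{s_{i+1}}-1\Big).$$
Each triple $(z_{i+1},z_i,c)$ is $\delta$-separated and has $D(z_i,c)=f(t_i)$. Take the supremum over $i$ in Definition 2. □

## 6 Proof of Theorem 4.1

**Upper bound.** Put $\delta=\varepsilon/3$ and $\kappa=\kappa(\delta)$, which we may assume finite. Let $h=\lfloor\kappa\rfloor$. By Lemma 5.3, $\kappa\ge2/\delta^2$, and so
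$$1+\delta\kappa/2\le\delta\kappa\le\varepsilon h/2. \tag{6.1}$$

Let $F_1$ be an optimal partition of $P$ into at most $k$ cells. Obtain $F_{i+1}$ by splitting each cell of $F_i$ optimally into at most $k$ cells. Since $V(F_1)=\mathrm{opt}$, some $i\le h$ satisfies $V(F_i)-V(F_{i+1})\le\mathrm{opt}/h$. We show that $F=F_i$ is a coreset. It has at most $k^h$ cells.

Fix centers $c_1,\dots,c_k$. Split each $S\in F$ into parts $S_j$ according to the nearest center, omit the empty parts, and call the resulting partition $G$. By the choice of $F_{i+1}$, we have $V(G)\ge V(F_{i+1})$. So (3.1) gives
$$g:=\sum_{S,j}|S_j|\,D(y_{S_j},y_S)=V(F)-V(G)\le\mathrm{opt}/h .$$
It also gives
$$\operatorname{cost}(C)=V(G)+\sum_{S,j}|S_j|\,D(y_{S_j},c_j).$$
We bound the minimum in $\operatorname{cost}_F(C)$ by a weighted average and apply Lemma 5.2 with $a=y_{S_j}$ and $b=y_S$:
$$\operatorname{cost}_F(C)\le V(G)+g+\sum_{S,j}|S_j|\,D(y_S,c_j)\le\frac{\operatorname{cost}(C)}{1-\delta}+\Big(1+\frac{\delta\kappa}2\Big)g .$$
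The first term is at most $(1+\varepsilon/2)\operatorname{cost}(C)$. By (6.1), the second is at most $\varepsilon\cdot\mathrm{opt}/2$.

**Lower bound.** Put $\delta=16\varepsilon$. Take any $\delta$-separated triple $(a,b,c)$ with $\rho:=D(b,c)/J(a,b)\ge2$. Scale $\phi$ so that $D(b,c)=1$. By continuity, there is $c'\in[b,c]$ with $D(b,c')=1-\delta/2$.

Let $t=\lfloor\log_2k\rfloor$, $q=\lfloor\rho\rfloor$ and
$$P=\{a,b\}^{qt}\times\{b\}^t .$$
We view the first $qt$ components as $q$ blocks of length $t$, and the last $t$ as padding. For each block we build a set of centers that forces the cells to reveal most of that block.

Fix a block. For each $\sigma\in\{a,b\}^t$, define one center as follows.

- If $\sigma_i=a$, its $i$th block component is $c$ and its $i$th padding component is $b$.
- If $\sigma_i=b$, these two components are $b$ and $c'$, respectively.
- All its components in other blocks equal $(a+b)/2$.

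This gives a set $C$ of $2^t\le k$ centers. Consider a point whose $i$th block component is $p_i$. The $i$th block and padding components together contribute the following amounts.

| | $\sigma_i=a$ | $\sigma_i=b$ |
|---|---|---|
| $p_i=a$ | at most $1-\delta$ | at least $1-\delta/2$ |
| $p_i=b$ | $1$ | $1-\delta/2$ |

So the nearest center is the one for which $\sigma$ equals the block of the point. Each mismatch adds at least $\delta/2$. The other blocks contribute $(q-1)t\,J(a,b)\le t$ on average, and hence $\operatorname{cost}(C)\le2t|P|$.

Now let $F$ be a $(k,\varepsilon)$-CF-coreset. Let $X$ be uniform in $P$, and let $Z$ be its cell. The center that serves $Z$ gives a guess $\sigma$ for the block of $X$. The expected fraction of mismatches is at most $2t\varepsilon/(t\delta/2)=1/4$.

Doing this for every block, we can guess all $qt$ components from $Z$ with average error probability at most $1/4$. Let $H_2$ be the binary entropy function. Subadditivity of entropy and concavity of $H_2$ give $H(X\mid Z)\le qt\,H_2(1/4)$. Therefore
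$$\log_2|F|\ge H(X)-H(X\mid Z)\ge0.188\,qt\ge\frac{\rho\log_2k}{22},$$
where we used $q\ge\rho/2$ and $t\ge\frac12\log_2k$. Taking the supremum over triples completes the proof. □

The lower bound also holds if points may be split fractionally among cells, since we never used that $Z$ is a function of $X$. For $k$-means, the instance has dimension only $O(\varepsilon^{-2}\log k)$.

## 7 Smaller Coresets for k-Means

We now prove Theorem 4.3. The upper bound has three steps. We first find a partition that is good on average for a given distribution of queries. The minimax theorem then gives a mixture of partitions that is good for all queries. Finally, we round the mixture to one partition.

We work in the space of maps $P\to\mathbb R^d$, with inner product $\langle f,g\rangle=\sum_p\langle f(p),g(p)\rangle$. We use three kinds of maps.

- $X$ is the map $p\mapsto p$.
- $u_C$ sends each point to its nearest center in $C$, with a fixed rule for ties. Thus $\operatorname{cost}(C)=\|X-u_C\|^2$.
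- $Y_F$ sends each point to the centroid of its cell. It is the orthogonal projection of $X$ onto the maps that are constant on the cells of $F$.

Put $R_F=X-Y_F$. Bounding a minimum by an average, and using $\langle R_F,Y_F\rangle=0$, we get
$$\operatorname{cost}_F(C)\le\|R_F\|^2+\|Y_F-u_C\|^2=\operatorname{cost}(C)+2\langle R_F,u_C\rangle . \tag{7.1}$$
Fix an optimal partition $F_0$ with at most $k$ cells. For an integer $h\ge1$, let $\theta=\frac1{2\sqrt h}+\frac2h$.

**Lemma 7.1.** *Let $C$ be drawn from a finitely supported distribution on sets of at most $k$ centers. There is a refinement $F$ of $F_0$ with at most $k^{h+1}$ cells such that $\mathbb E\,2\langle R_F,u_C\rangle\le\theta\,\mathbb E\operatorname{cost}(C)$.*

*Proof.* Put $\bar u=\mathbb E\,u_C$, $A=\|X-\bar u\|^2$ and $B=\mathbb E\|u_C-\bar u\|^2$. Then $\mathbb E\operatorname{cost}(C)=A+B$.

Draw independent copies $C_1,\dots,C_h$ of $C$. Let $F$ be the common refinement of $F_0$ and their nearest-center partitions. Put $U=\frac1h\sum_iu_{C_i}$ and $\xi=U-\bar u$. Then
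$$\mathbb E\,\xi=0,\qquad\mathbb E\|\xi\|^2=B/h,\qquad\mathbb E\|X-U\|^2=A+B/h .$$

The map $U$ is constant on the cells of $F$, which has two consequences. First, $\langle R_F,U\rangle=0$, so $\langle R_F,\bar u\rangle=-\langle R_F,\xi\rangle$. Second, $R_F$ is an orthogonal projection of $X-U$. Hence $2R_F-(X-U)$ is a reflection of $X-U$ and has the same norm. It follows that
$$2\langle R_F,\bar u\rangle\le-\langle X-U,\xi\rangle+\|X-U\|\,\|\xi\| .$$
By the Cauchy–Schwarz inequality, the expectation of the right side is at most
$$\frac Bh+\sqrt{\frac{(A+B/h)B}{h}}\le\frac Bh+\frac{A+B/h+B}{2\sqrt h}\le\theta(A+B).$$
Some outcome of $C_1,\dots,C_h$ is at least as good as the expectation. □

**Lemma 7.2.** *For every integer $T\ge1$, there are partitions $F_1,\dots,F_T$, each with at most $k^{h+1}$ cells, such that every set $C$ of at most $k$ centers satisfies*
$$\frac1T\sum_{i=1}^T\operatorname{cost}_{F_i}(C)\le\Big(1+\theta+\frac4{\sqrt T}\Big)\operatorname{cost}(C).$$

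*Proof.* There are finitely many refinements of $F_0$ with at most $k^{h+1}$ cells. Consider any finite family of center sets, and the game with payoff $2\langle R_F,u_C\rangle-\theta\operatorname{cost}(C)$. Lemma 7.1 and the minimax theorem give a distribution $\nu$ on the refinements such that
$$2\langle\mathbb E_\nu R_F,u_C\rangle\le\theta\operatorname{cost}(C) \tag{7.2}$$
for every $C$ in the family. Each such condition defines a closed subset of a compact simplex. So a single $\nu$ satisfies (7.2) for all $C$.

Draw $F_1,\dots,F_T$ independently from $\nu$, and put $E=\frac1T\sum_iR_{F_i}-\mathbb E_\nu R_F$. Every refinement of $F_0$ has $\|R_F\|^2\le\mathrm{opt}$. Hence some outcome has $\|E\|^2\le\mathrm{opt}/T$.

Every such $R_F$ is orthogonal to $Y_{F_0}$. Also $\|u_C-Y_{F_0}\|\le2\sqrt{\operatorname{cost}(C)}$ by the triangle inequality. Therefore
$$2\langle E,u_C\rangle=2\langle E,u_C-Y_{F_0}\rangle\le4\operatorname{cost}(C)/\sqrt T .$$
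Combine this with (7.1) and (7.2). □

The common refinement of $F_1,\dots,F_T$ could be far too large. Instead, we let each point follow one of the partitions at random.

**Lemma 7.3.** *Let $F_1,\dots,F_T$ have at most $M$ cells each, let $0<\eta\le1$, and put $s=\lceil3T\eta^{-2}\ln(4TM/\eta)\rceil$. There is a partition $F$ with at most $TMs$ cells such that, for all $C$,*
$$\operatorname{cost}_F(C)\le\frac{(1+\eta)^2}T\sum_{i=1}^T\operatorname{cost}_{F_i}(C).$$

*Proof.* While some nonempty cell of some $F_i$ has fewer than $s$ points, remove these points from all $T$ partitions and make them singletons of $F$. Turning points into singletons does not increase $\operatorname{cost}_{F_i}$. So it suffices to prove the inequality for the remaining points, on which every cell has at least $s$ elements.

Give each remaining point an independent uniform label in $\{1,\dots,T\}$. For a cell $S$ of $F_i$, let $S'$ consist of its points with label $i$. The nonempty sets $S'$ are the other cells of $F$. Each original cell accounts for fewer than $s$ singletons or for one set $S'$, which proves the size bound.

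Below, sums over $S$ range over the remaining cells of all $T$ partitions. Put $z_S=\sum_{p\in S'}(p-y_S)$. For every $c$,
$$\sum_{p\in S'}\|p-c\|^2=\sum_{p\in S'}\|p-y_S\|^2+2\langle z_S,y_S-c\rangle+|S'|\,\|y_S-c\|^2 .$$
By the inequality of arithmetic and geometric means, this is at most
$$W_S+\Big(|S'|+\frac{\eta|S|}T\Big)\|y_S-c\|^2,\qquad\text{where } W_S=\sum_{p\in S'}\|p-y_S\|^2+\frac{T\|z_S\|^2}{\eta|S|}. \tag{7.3}$$

We have $\mathbb E z_S=0$ and $\mathbb E\|z_S\|^2\le V(S)/T$. Since $|S|\ge T/\eta^2$, this gives $\mathbb E\,W_S\le(1+\eta)V(S)/T$. By Markov's inequality, with probability at least $\eta/2$,
$$\sum_SW_S\le\frac{(1+\eta)^2}T\sum_SV(S).$$
By the Chernoff bound, the probability that $|S'|>(1+\eta)|S|/T$ for some $S$ is at most $TMe^{-\eta^2s/(3T)}\le\eta/4$.

So some labeling satisfies the displayed bound and has $|S'|\le(1+\eta)|S|/T$ for all $S$. This labeling does not depend on $C$. Apply (7.3) with $c$ the center nearest to $y_S$, sum over $S$, and use (3.1). □

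*Proof of Theorem 4.3.* For the upper bound, take
$$h=\Big\lceil\frac{(1+30\varepsilon)^2}{4\varepsilon^2}\Big\rceil,\qquad T=\lceil\varepsilon^{-4}\rceil,\qquad\eta=\varepsilon^2 .$$
Since $\varepsilon\le1/30$, Lemmas 7.2 and 7.3 give the approximation factor
$$(1+\varepsilon^2)^2\Big(1+\frac{\varepsilon}{1+30\varepsilon}+12\varepsilon^2\Big)\le1+\frac\varepsilon{1+30\varepsilon}+15\varepsilon^2\le1+\varepsilon .$$
The number of cells is at most $k^{h+1}\varepsilon^{-O(1)}\ln k\le k^{1/(4\varepsilon^2)+O(1/\varepsilon)}$.

For the lower bound, let $q=\lfloor4/(9\varepsilon^2)\rfloor$. Take orthonormal vectors $e_{i,j}$ for $i\le q$ and $j\le k$. Let $P$ consist of the $k^q$ points $\sum_ie_{i,j_i}$.

For fixed $i$, consider the $k$ centers $\sqrt q\,e_{i,j}$. A point pays $q-1+(\sqrt q-1)^2\le2q$ at the center with $j=j_i$, and $2\sqrt q$ more at any other center. So the cell of a uniformly random point in a CF-coreset $F$ determines $j_i$ with error probability at most $\varepsilon\sqrt q\le2/3$.

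By Fano's inequality, the entropy of $j_i$ given the cell is at most $1+\frac23\log_2k$. Summing over $i$ gives
$$\log_2|F|\ge q\big(\tfrac13\log_2k-1\big)=\tfrac q3\log_2(k/8).\qquad\square$$

## 8 Divergences with Constant-Size Coresets

*Proof of Theorem 4.2.* Suppose that $N_\phi(k,\varepsilon)$ is finite. Then $\kappa=\kappa(16\varepsilon)$ is finite by Theorem 4.1. Taking $c=a$ in Definition 2 and using (3.2) gives
$$D(b,a)\le\kappa J(a,b)\le\tfrac\kappa2D(a,b).$$

Conversely, let $D$ be $K$-symmetric, so that $K\ge1$. By Theorem 4.1, it suffices to prove the bound on $\kappa(\delta)$.

For $x\ne y$, put $x_t=y+t(x-y)$ and $f(t)=D(x_t,y)$. Then $tf'(t)-f(t)=D(y,x_t)$. So $tf'(t)/f(t)$ lies between $1+1/K$ and $1+K$. Integration gives
$$t^{1+K}D(x,y)\le D(x_t,y)\le t^{1+1/K}D(x,y)\qquad(0\le t\le1). \tag{8.1}$$
In particular,
$$J(x,y)=\tfrac12f(1)-f(\tfrac12)\ge\tfrac12\big(1-2^{-1/K}\big)D(x,y)\ge\frac{D(x,y)}{4K}. \tag{8.2}$$
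Now let $(a,b,c)$ be $\delta$-separated, and scale so that $D(b,c)=1$.

*Case $\Omega=\mathbb R^r$.* Put $\lambda=4K^2/\delta$ and $z=a+\lambda(b-a)$. Convexity of $D(\cdot,c)$ gives $D(z,c)\ge\lambda\delta=4K^2$. On the other hand, (8.2), (3.2) and (8.1) give
$$D(z,c)\le2K\big(D(z,a)+D(c,a)\big)\le2K\big(\lambda^{1+K}D(b,a)+K\big).$$
Hence $D(b,a)\ge K\lambda^{-1-K}$. By (8.2), $J(a,b)\ge\lambda^{-1-K}/4$, as required.

*Case $r=1$.* Since $D(a,c)<D(b,c)$, either $c$ lies between $a$ and $b$, or $a=c+t(b-c)$ with $0<t<1$. In the first situation, $D(a,b)\ge D(c,b)\ge1/K$.

In the second, (8.1) gives $t^{1+K}\le1-\delta$, so $1-t\ge\delta/(2K)$ by Bernoulli's inequality. Applying (8.1) at $b$ gives $D(a,b)\ge(1-t)^{1+K}D(c,b)$.

In both situations $D(a,b)\ge K^{-1}(\delta/2K)^{1+K}$. By (8.2),
$$1/J(a,b)\le4K^2(2K/\delta)^{1+K}\le4(4K^2/\delta)^{1+K}.\qquad\square$$

**The domain matters.** Let $\phi(x,y)=x^2/y+y^2$ on $\mathbb R\times(1,2)$. Its divergence is
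$$D\big((x,y),(x',y')\big)=y\,(x/y-x'/y')^2+(y-y')^2,$$
which is $2$-symmetric. Take $a=(0,1.2)$, $b=(0,1.8)$ and $c=(L,1.5)$, and let $L\to\infty$. Then $D(a,c)/D(b,c)\to2/3$ and $D(b,c)\to\infty$, while $J(a,b)$ is fixed. So $\kappa(1/4)=\infty$, and $N_\phi(2,1/64)=\infty$.

## 9 The Exponents of Specific Divergences

We prove Corollary 4.1. By Theorem 4.1, it suffices to estimate $\kappa(\delta)$ for $\delta<1/32$. By convexity, every $\delta$-separated triple satisfies
$$\delta D(b,c)\le D(b,c)-D(a,c)\le\|\nabla\phi(b)-\nabla\phi(c)\|\,\|b-a\| . \tag{9.1}$$
Also by convexity, $((1-\delta)b+\delta c,\,b,\,c)$ is $\delta$-separated whenever $b\ne c$.

### 9.1 μ-similar divergences

A linear change of variables does not affect $\kappa$. So assume $\mu\|x-y\|^2\le D(x,y)\le\|x-y\|^2$.

**Lemma 9.1.** *For all $b,c\in\Omega$, we have $\|\nabla\phi(b)-\nabla\phi(c)\|\le\Lambda\sqrt{D(b,c)}$. Here $\Lambda=2$ if $\Omega=\mathbb R^r$, and $\Lambda=2+\sqrt{\ln(1/\mu)}$ in general.*

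*Proof.* Let $g=\nabla\phi(b)-\nabla\phi(c)$. On the whole space we use the standard argument:
$$0\le D(b-g/2,c)=D(b,c)-\tfrac12\|g\|^2+D(b-g/2,b)\le D(b,c)-\tfrac14\|g\|^2 .$$

In general, put $v=c-b$. We claim that, for $0<\tau\le1$,
$$\|g\|\le2\tau\|v\|+\sqrt{2D(b,c)\ln(1/\tau)}. \tag{9.2}$$
Both $\phi$ and $\|x\|^2-\phi$ are convex. By mollifying near the segment $[b,c]$, it suffices to prove (9.2) for smooth $\phi$ whose Hessian lies between $0$ and $2I$.

Let $H_t$ be the Hessian at $b+tv$, and put $w(t)=v^TH_tv$. Then
$$D(b,c)=\int_0^1t\,w(t)\,dt,\qquad\|g\|\le\int_0^1\|H_tv\|\,dt .$$
On $[0,\tau]$ use $\|H_tv\|\le2\|v\|$. On $[\tau,1]$ use $\|H_tv\|\le\sqrt{2t\,w(t)}\cdot t^{-1/2}$ and the Cauchy–Schwarz inequality. This proves (9.2).

Finally, take $\tau=\sqrt\mu$ and use $\mu\|v\|^2\le D(b,c)$. □

Since $J(a,b)\ge\mu\|a-b\|^2/4$, the lemma and (9.1) give
$$\kappa(\delta)\le\frac{4\Lambda^2}{\mu\delta^2}.$$
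This proves the upper bounds in the first three rows of the table.

**Tightness on the whole space.** Write $x_+=\max\{x,0\}$, and let $\phi(x)=\mu x^2+(1-\mu)x_+^2$. Take $a=0$, $b=-\delta$ and $c=1$. Then $D(a,c)=1$, $D(b,c)\ge1+2\delta$ and $J(a,b)=\mu\delta^2/4$. So $\kappa(\delta)\ge4/(\mu\delta^2)$. The case $\mu=1$ is $k$-means.

**Tightness on a strip.** We may assume $\mu\le1/6$, since otherwise the previous example suffices. Let $\Omega=\mathbb R\times(-\frac14,\frac14)$. Define continuously differentiable functions $g$ and $f$ by
$$g(x)=x-\tfrac12,\quad f(x)=0\qquad(x\le1),$$
$$g(x)=\tfrac12+\ln x,\quad f''(x)=\frac{2g(x)+1/2}{x^2}\qquad(x>1).$$
Put $\psi(x,y)=(g(x)+y)_+^2+f(x)$. Its gradient is locally Lipschitz.

For $x<1$, the Hessian of $\psi$ is almost everywhere $0$ or $2(1,1)^T(1,1)$. For $x>1$, it is
$$2\,(1/x,1)^T(1/x,1)+\frac{1/2-2y}{x^2}\,(1,0)^T(1,0).$$
So it lies between $0$ and $5I$ almost everywhere. Hence the divergence of $\phi(p)=\psi(p)+3\mu\|p\|^2$ lies between $3\mu\|p-p'\|^2$ and $3\|p-p'\|^2$. In particular it is $\mu$-similar.

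Take $a=(0,0)$, $b=(0,-8\delta)$ and $c=(L,0)$ with $L=\mu^{-1/2}$. Then
$$D(a,c)=3+\int_0^Lx\,\psi_{xx}(x,0)\,dx=\tfrac{15}4+\tfrac52\ln L .$$
The function $\psi$ vanishes on $[a,b]$. Therefore $J(a,b)=48\mu\delta^2$, and
$$D(b,c)-D(a,c)\ge8\delta\,\psi_y(c)=8\delta(1+2\ln L)\ge2\delta D(a,c).$$
So the triple is $\delta$-separated, and $\kappa(\delta)=\Omega(\mu^{-1}\log(2/\mu)\,\delta^{-2})$.

### 9.2 β-divergences

**The case $\beta\le1$.** For $x<1$,
$$D(x,1)=\int_x^1(s-x)s^{\beta-2}\,ds,\qquad D(1,x)=\int_x^1(1-s)s^{\beta-2}\,ds .$$
As $x\to0$, the measure $s^{\beta-2}ds$ on $[x,1]$, normalized to mass one, concentrates at $0$. Hence $D(x,1)/D(1,x)\to0$. Theorem 4.2 gives $N_\phi(k,\varepsilon)=\infty$.

**The case $\beta>1$.** Write $\asymp$ for equality up to factors that depend only on $\beta$. Put $G_x(s)=s^2(x+s)^{\beta-2}$. Then
$$D(x,y)\asymp J(x,y)\asymp(x-y)\big(\phi'(x)-\phi'(y)\big)\asymp G_x(|x-y|).$$
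Indeed, all four expressions are homogeneous of degree $\beta$. Their ratios are continuous, and have finite positive limits as $x/y$ tends to $0$, $1$ or $\infty$.

By (9.1), a $\delta$-separated triple therefore has $|b-c|=O(|b-a|/\delta)$. Since $0<sG_b'(s)/G_b(s)\le\max\{2,\beta\}$,
$$\frac{D(b,c)}{J(a,b)}\asymp\frac{G_b(|b-c|)}{G_b(|b-a|)}=O\big(\delta^{-\max\{2,\beta\}}\big).$$
For the lower bound, take $c=1$ and $a=(1-\delta)b+\delta$. The choice $b=2$ gives a ratio of order $\delta^{-2}$. Letting $b\to0$ gives a ratio of order $\delta^{-\beta}$.

### 9.3 Kullback–Leibler divergence on a bounded range

Let $\phi(x)=x\ln x$ on $(1,\Delta)$. With $v=\ln(x/c)$, we have
$$D(x,c)=x(v-1+e^{-v})\ge\frac{xv^2}{2+|v|},\qquad\frac{\partial}{\partial x}D(x,c)=v .$$
So the derivative of $\sqrt{D(x,c)}$ has absolute value at most $\sqrt{2+\ln\Delta}/(2\sqrt x)$. For a $\delta$-separated triple, integration gives
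$$\tfrac\delta2\sqrt{D(b,c)}\le\sqrt{D(b,c)}-\sqrt{D(a,c)}\le\sqrt{2+\ln\Delta}\;\big|\sqrt b-\sqrt a\big| .$$
Since $\phi''(x)=1/x$, we also have
$$J(a,b)\ge\frac{(a-b)^2}{8\max\{a,b\}}\ge\frac{(\sqrt a-\sqrt b)^2}8 .$$
Hence $\kappa(\delta)\le32(2+\ln\Delta)/\delta^2$.

For the lower bound, let $c\to1$ and $b\to\Delta$, and put $a=(1-\delta)b+\delta c\ge b/2$. Then $J(a,b)\le\delta^2b/4$. Since $\Delta\ge2$,
$$\kappa(\delta)\ge\frac{4\ln^2\Delta}{(2+\ln\Delta)\,\delta^2}\ge\frac{\ln\Delta}{\delta^2}.$$
This completes the proof of Corollary 4.1. □
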